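# Nonlinear network identifiability: The worst-case cost of limiting simultaneous excitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vizuete and Hendrickx proved that a fully excited directed acyclic graph is identifiable from its sinks when its edges are static, analytic, not linear, and vanish at zero. We keep this model and allow any node to be excited, but at most $r$ nodes in the same experiment. For $n\ge3$ nodes and $r\ge2$, we show that the number of nodes to be measured in addition to the sinks is exactly $\lfloor (n-3)/(2r-2)\rfloor$ in the worst case. In particular, the sinks suffice for all such networks if and only if $r\ge\lceil n/2\rceil$. For generic edge functions and exact data, $r=2$ suffices. Nevertheless, the lower bound is robust: on a family that tolerates perturbations of a size independent of $n$, lowering $r$ by a fixed fraction from $\lceil n/2\rceil$ raises the number of noisy sink samples needed to test the sign of one edge from a constant to an exponential in $n$.

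## I. Introduction

Network identifiability asks which nodes must be excited and measured in order to recover the dynamics on the edges of a known graph. For linear networks in which every node is excited, graph conditions are available both for generic dynamics [1] and for all dynamics [2]. They often require measurements at nodes other than the sinks.

Vizuete and Hendrickx [3] discovered that nonlinearity removes this requirement. If the edges of a directed acyclic graph (DAG) are static analytic functions that vanish at zero and are not linear, the sinks suffice. This has since been extended to twice continuously differentiable edges with memory [4] and to continuous time [5]. The set of sensors cannot be reduced. Neither can the set of excited nodes, apart from the sinks, since every node must be excited or measured [6].

These results leave open how many nodes must be excited *together*. The question does not arise in a linear network, where superposition lets us move a single actuator from node to node and add the responses. But the failure of superposition is precisely what makes the result of [3] possible. Its proof combines inputs along entire paths, and can involve $n-1$ of the $n$ nodes. The work on partial excitation [6], [7] fixes one set of excited nodes and lets all of them act jointly.

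In this work we determine how far this requirement can be lowered in the model of [3]. With $r\ge2$ movable actuators, the worst-case number of sensors needed beyond the sinks is exactly
$$\left\lfloor \frac{n-3}{2r-2}\right\rfloor .$$
Thus the theorem of [3] holds with $\lceil n/2\rceil$ simultaneous excitations, and fails with fewer. Analyticity, which is unnecessary under full excitation [4], matters here: with smooth edges a path needs $n-1$ simultaneous excitations. We also examine the role of exact cancellations. Two actuators identify a generic analytic network from exact data, but on a neighborhood of our example they need exponentially many noisy samples.

Limits on the size of experiments have been studied in causal discovery, where a lower bound is given by the largest strongly connected component [8]. There the graph is unknown and all variables are observed. We are not aware of an earlier treatment of this constraint for the nonlinear networks of [3]–[7]. We take from [3] the idea of isolating an edge with a timed input and differentiating. Our sensor placement uses a standard way of cutting trees, as in distance domination [9]. Our examples are similar in spirit to private circuits [10], which hide a signal from a bounded number of probes.

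## II. Problem formulation

### A. Model class

Let $G$ be a known DAG with $n$ nodes and no multiple edges. As in [3], the output of node $i$ at time $k$ is
$$y_i^k=\sum_{j\in\mathcal N_i}f_{i,j}(y_j^{k-1})+u_i^{k-1},\tag{1}$$
where $\mathcal N_i$ is the set of in-neighbors of $i$ and $u_i$ is an excitation signal. A *network* on $G$ is a choice $f=\{f_{i,j}\}$ of edge functions. The outputs of a second network $\tilde f$ are written $\tilde y_i^k$.

**Definition 1 (Class $\mathcal F_{Z,NL}$ [3]).** A function $g:\mathbb R\to\mathbb R$ belongs to $\mathcal F_{Z,NL}$ if it is analytic, not linear, and $g(0)=0$.

We work in this class except in Section III-A. Our sufficient conditions use only real analyticity, and our examples in this class are entire functions.

A node is *internal* if it is neither a source nor a sink. The edges entering a sink affect no other node, so we always assume that all sinks are measured. An internal node that is not measured is *hidden*.

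### B. Identifiability

**Definition 2 (Experiments).** An experiment is an input with finitely many nonzero samples, applied to the network at rest. A node is *active* if its excitation signal is not identically zero. An $r$-experiment is an experiment with at most $r$ active nodes.

**Definition 3 ($r$-identifiability).** Given the measured nodes, $G$ is $r$-identifiable in a class if any two networks in the class that have the same measured outputs in every $r$-experiment are equal.

The active nodes may change between experiments, and the number, duration and amplitude of the experiments are unrestricted. For $r=n$ this is the notion of [3].

Let $\mu_r(G)$ be the least number of internal nodes whose measurement, together with the sinks, makes $G$ $r$-identifiable in $\mathcal F_{Z,NL}$. The main theorem of [3] says that $\mu_n(G)=0$.

### C. First results

Given two networks $f$ and $\tilde f$, we call a node $i$ *suspect* if $y_i\ne\tilde y_i$ in some $1$-experiment. A source is never suspect. The next lemma is the argument of [3, Lemma 2].

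**Lemma 1.** If $i$ is not suspect, then $f_{i,j}=\tilde f_{i,j}$ for all $j\in\mathcal N_i$.

*Proof.* Let $u_j^{-2}=w$ be the only nonzero sample. All edge functions vanish at zero, so $y_i^0=f_{i,j}(w)$ and $\tilde y_i^0=\tilde f_{i,j}(w)$. ∎

Hence $\mu_r(G)$ is at most the number of internal nodes. With one actuator this bound is attained.

**Example 1 (One actuator).** Put $x^2$ on every edge of a path, and suppose that a node $i$ is hidden. Negate its incoming edge. In a $1$-experiment, either $i$ is inactive and $\tilde y_i=-y_i$, or $i$ is the only active node and $\tilde y_i=y_i$. In both cases no other output changes. A path with $n\ge3$ nodes therefore has $\mu_1=n-2$.

## III. Directed acyclic graphs

### A. Strong requirements for smooth functions

Without analyticity, one cannot do better than exciting whole paths.

**Proposition 1 (Smooth functions).** Consider the class of $C^\infty$ functions that vanish at zero and are not linear. A DAG is $r$-identifiable in this class if and only if every node other than a source has a path with at most $r-1$ edges to a measured node.

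*Proof.* Assume the condition, and let $f\neq\tilde f$. Among the edges on which they differ, choose $j\to p_0$ with $p_0$ closest to the measured nodes. Let $p_0,\dots,p_h$ be a shortest path to a measured node, so that $h\le r-1$. The networks agree on the edges of this path.

Apply $u_j^{-2}=w$ and $u_{p_t}^{t-1}=x_t$ for $0\le t<h$. Regard $Y_t=y_{p_t}^t$ and $\tilde Y_t=\tilde y_{p_t}^t$ as functions of $(w,x)$. We have $Y_0\not\equiv\tilde Y_0$. Suppose that $Y_t\not\equiv\tilde Y_t$ but $Y_{t+1}\equiv\tilde Y_{t+1}$. Write $Y_t=x_t+Z$ and $\tilde Y_t=x_t+\tilde Z$, where $Z$ and $\tilde Z$ do not depend on $x_t$. Differentiation in $x_t$ gives
$$f'_{p_{t+1},p_t}(x_t+Z)=f'_{p_{t+1},p_t}(x_t+\tilde Z).$$
The continuous function $Z-\tilde Z$ vanishes at the origin but not everywhere. The group of periods of $f'_{p_{t+1},p_t}$ thus contains an interval, and so equals $\mathbb R$. This makes the edge linear, a contradiction. Hence $Y_h\not\equiv\tilde Y_h$.

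Conversely, let $j\to i$ be an edge with $i$ at distance at least $r$ from the measured nodes. Put on every edge a nonzero smooth function $g$ with $|g|\le1/n$ and $g=0$ on $[-1,1]$. Obtain $\tilde f$ by negating $f_{i,j}$. In both networks, an inactive node has its output in $[-1,1]$ and transmits nothing. A difference can reach a measured node only if $j$ is active and, on some path from $i$ to that node, every node but the last is active. This takes at least $r+1$ active nodes. ∎

### B. Identifiability conditions for analytic functions

Analyticity allows us to leave some nodes of a path inactive, through the following lemma.

**Lemma 2.** Let $g:\mathbb R\to\mathbb R$ be analytic and nonconstant. Let $Y,\tilde Y:\mathbb R^N\to\mathbb R$ be analytic functions whose restrictions to some line are equal and nonconstant. If $g(Y)\equiv g(\tilde Y)$, then $Y\equiv\tilde Y$.

*Proof.* See Appendix A. ∎

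The difficulty is that a difference passing through an inactive node can be cancelled by one arriving along another path. We control these other paths with a breadth-first order.

List the sinks first. Then scan the list from its beginning, and when a node $i$ is scanned, append its in-neighbors that are not yet listed. For each node $\ell$ so appended, call $i=\pi(\ell)$ its *parent*. This gives a total order $\prec$ on the nodes and a spanning forest rooted at the sinks. For nodes $\ell,\ell'$ that are not sinks,
$$\pi(\ell)\prec\ell,\qquad \pi(\ell)\preceq i\ \text{ for every edge }\ell\to i,\tag{2}$$
$$\pi(\ell)\prec\pi(\ell')\ \Longrightarrow\ \ell\prec\ell'.\tag{3}$$
Distinct nodes with the same parent are *siblings*.

**Definition 4 (Clusters).** A cluster is a connected component of the forest restricted to the hidden nodes. Its *top* is its unique node with a measured parent. Its *weight* is its number of nodes, plus one if the top has a hidden sibling.

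**Proposition 2.** Let $r\ge2$. If every cluster has weight at most $2r-2$, then $G$ is $r$-identifiable in $\mathcal F_{Z,NL}$.

*Proof.* Suppose that $f\ne\tilde f$ have the same measured outputs in every $r$-experiment. By Lemma 1 there is a suspect node. Let $p_0$ be the first one in the order $\prec$. It is hidden. Set $p_{t+1}=\pi(p_t)$, and stop at the first measured node $p_h$. The nodes $p_1,\dots,p_h$ precede $p_0$, so by Lemma 1 the networks agree on all edges entering them.

*Choice of the active nodes.* Define $P\subseteq\{0,\dots,h-1\}$ recursively. Put $0\in P$, and for $1\le t<h$ let
$$t\notin P\iff t-1\in P\ \text{ and }\ p_t\text{ has no hidden sibling}.\tag{4}$$
To each $t\in P\setminus\{0\}$ assign the node $p_{t-1}$ if $t-1\notin P$, and a hidden sibling of $p_t$ otherwise. The siblings used lie off the path and have different parents. Hence the assigned nodes and the nodes $p_t$, $t\in P$, are $2|P|-1$ distinct nodes. All belong to the cluster of $p_0$, except possibly one sibling of its top $p_{h-1}$. Thus $2|P|-1\le2r-2$, which gives $|P|\le r-1$.

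After a time shift, there is a $1$-experiment with $y_{p_0}^0\ne\tilde y_{p_0}^0$. Multiply its input by a scalar $w$, and add $x_t$ to $u_{p_t}^{t-1}$ for each $t\in P$. This defines a family of $r$-experiments whose outputs are analytic in $(w,x)$.

*Outputs unaffected by $x$.* We claim that, for $0\le t\le h$,
$$q\prec p_t\ \Longrightarrow\ y_q^t\text{ and }\tilde y_q^t\text{ do not depend on }x.\tag{5}$$
At time $0$ only the output of $p_0$ depends on $x$. Assume (5) at time $t<h$, and let $q\prec p_{t+1}$. Every in-neighbor $\ell$ of $q$ satisfies $\pi(\ell)\preceq q\prec\pi(p_t)$ by (2), so $\ell\prec p_t$ by (3). The sample $u_q^t$ does not depend on $x$ either. Equation (1) now gives (5) at time $t+1$.

*Propagation of the difference.* Set $Y_t=y_{p_t}^t$ and $\tilde Y_t=\tilde y_{p_t}^t$. We have $Y_0\not\equiv\tilde Y_0$, whereas $Y_h\equiv\tilde Y_h$ because $p_h$ is measured. It remains to show that $Y_{t+1}\equiv\tilde Y_{t+1}$ implies $Y_t\equiv\tilde Y_t$. Let $g=f_{p_{t+1},p_t}=\tilde f_{p_{t+1},p_t}$.

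Suppose that $t\in P$. At time $t$ the variable $x_t$ affects only $p_t$, and it does so additively. Differentiating $Y_{t+1}\equiv\tilde Y_{t+1}$ in $x_t$ gives $g'(Y_t)\equiv g'(\tilde Y_t)$. On the $x_t$-axis we have $Y_t=\tilde Y_t=x_t$. Since $g'$ is nonconstant, Lemma 2 applies.

Suppose that $t\notin P$, and let $\ell\ne p_t$ be an in-neighbor of $p_{t+1}$. By (2) there are two possibilities.

- If $\pi(\ell)=p_{t+1}$, then $\ell$ is a sibling of $p_t$. By (4) it is a source or is measured.
- If $\pi(\ell)\prec p_{t+1}$, then $\ell\prec p_t\prec p_0$ by (3). So $\ell$ is not suspect, and by (5) its output at time $t$ is the same as in the $1$-experiment with $x=0$.

In both cases $y_\ell^t\equiv\tilde y_\ell^t$. Therefore
$$0\equiv Y_{t+1}-\tilde Y_{t+1}=g(Y_t)-g(\tilde Y_t).$$
By (4), $t-1\in P$. On the $x_{t-1}$-axis we have $Y_t=\tilde Y_t=f_{p_t,p_{t-1}}(x_{t-1})$, which is nonconstant. Lemma 2 applies again.

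It follows that $Y_0\equiv\tilde Y_0$, a contradiction. ∎

**Proposition 3 (Sensor placement).** If $G$ has $m\ge1$ internal nodes and $r\ge2$, then $\mu_r(G)\le\lfloor(m-1)/(2r-2)\rfloor$.

*Proof.* Descendants are taken in the forest, and a node counts as its own descendant. Let $U$ initially be the set of internal nodes. While $|U|\ge2r-1$ and some node of $U$ has at least $2r-2$ descendants in $U$, take the $\prec$-last such node $v$, measure it, and remove its descendants from $U$.

Each step removes at least $2r-2$ nodes, and at least $2r-1$ nodes remain before the last step. If there are $q\ge1$ steps, then $m\ge q(2r-2)+1$. So the number of sensors is as claimed.

We check the hypothesis of Proposition 2. When $v$ is chosen, each of its children has at most $2r-3$ descendants in $U$. These sets, when nonempty, become clusters of weight at most $2r-2$. The other clusters are the components of the final set $U$. Either each has at most $2r-3$ nodes, or $|U|\le2r-2$. In the latter case, note that a hidden node is removed only together with its parent and all remaining siblings. Every hidden sibling of a node of $U$ therefore belongs to $U$, and each weight is at most $|U|$. ∎

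### C. A matching lower bound

For $L\ge0$, let the *ladder* $G_L$ have a source $s$ and the layers
$$V_0=\{a\},\qquad V_t=\{b_t,c_t\}\quad(1\le t\le L),\qquad V_{L+1}=\{z\}.$$
It has all edges from $V_t$ to $V_{t+1}$ for $0\le t\le L$. It also has edges from $s$ to $a$ and to every node of $V_2,\dots,V_L$. Let
$$\varphi(x)=\sin^2(\pi x/4),$$
an even function in $\mathcal F_{Z,NL}$. Put $-\varphi$ on the edges leaving the nodes $c_t$, and $\varphi$ on all others.

Call a layer inactive if it has no active node. If $V_t$ is inactive and $1\le t\le L$, then $y_{b_t}=y_{c_t}$ at all times. The layer is then *silent*: its contribution $\varphi(y_{b_t})-\varphi(y_{c_t})$ to the next layer is zero.

**Lemma 3.** Let $r\ge2$ and $0\le t\le L-r+1$. If some node $v\in V_t$ and all nodes of $V_{t+1},\dots,V_{t+r-1}$ are hidden, then $G_L$ is not $r$-identifiable.

*Proof.* Let $j=a$ if $t=1$, and $j=s$ otherwise. Obtain $\tilde f$ by negating $f_{v,j}$. Only $v$ and the nodes in later layers can have different outputs. Consider an $r$-experiment.

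If neither $s$ nor $a$ is active, then $y_j=0$ and no output differs.

If a layer $V_q$ with $t<q<t+r$ is inactive, it is silent in both networks. All layers after it then agree. Differences are confined to $v$ and $V_{t+1},\dots,V_q$, which are hidden.

In the remaining case, the active nodes are exactly one of $s,a$ and one node in each of $V_{t+1},\dots,V_{t+r-1}$. If $t=0$ and $a$ is active, then $y_j=y_s=0$ and no output differs. Otherwise $v$ is inactive and receives only the contribution of $j$, since $V_{t-1}$ is silent when $t\ge2$. Hence $\tilde y_v=-y_v$. As $\varphi$ is even, no other output differs. ∎

**Theorem 1 (Exact trade-off).** Let $r\ge2$ and $m\ge1$. In the class $\mathcal F_{Z,NL}$, the maximum of $\mu_r(G)$ over DAGs with $m$ internal nodes is
$$\left\lfloor\frac{m-1}{2r-2}\right\rfloor,$$
and it is attained with one source and one sink. The maximum over DAGs with $n\ge3$ nodes is $\lfloor(n-3)/(2r-2)\rfloor$.

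*Proof.* Proposition 3 gives the upper bound. For the lower bound, first let $m=2L+1$, and choose measured nodes that make $G_L$ $r$-identifiable. Starting at $V_1$, form $Q=\lfloor L/(r-1)\rfloor$ consecutive blocks of $r-1$ layers.

If a block contains no measured node, Lemma 3 shows that the entire layer just before it is measured. For the first block, this means that $a$ is measured. For a later block, it means that the preceding block contains at least two measured nodes. We can therefore assign a different measured internal node to each block. Hence $\mu_r(G_L)\ge Q=\lfloor(m-1)/(2r-2)\rfloor$.

For $m=2L+2$, add a node $e$ and edges $s\to e\to z$ carrying $\varphi$. The proof of Lemma 3 is unchanged, and $\lfloor(2L+1)/(2r-2)\rfloor=Q$.

Finally, a DAG with $n\ge3$ nodes has at most $n-2$ internal nodes, and $\mu_r=0$ if it has none. ∎

Together with Example 1, this gives the sharp form of the theorem of [3].

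**Corollary 1.** Let $n\ge3$. Every DAG with $n$ nodes is $r$-identifiable in $\mathcal F_{Z,NL}$ from its sinks if and only if $r\ge\lceil n/2\rceil$.

## IV. The role of cancellations

The ladder uses opposite signs and exactly matched functions. We now examine how much the lower bound depends on each. Throughout this section only the sinks are measured.

### A. Increasing functions

A lower bound linear in $n$ holds even when all edges are increasing and arbitrarily close to the identity.

**Example 2.** Let $\psi(x)=\epsilon\sin x$ with $0<\epsilon<1$, and let $\theta=\pm1$. Take a source $s$, then $L\ge1$ layers of four nodes labeled $(\alpha,\beta)\in\{\pm1\}^2$, then a sink. The edge functions are:

- $x+\theta\alpha\psi(x)$ from $s$ to $(\alpha,\beta)$ in the first layer;
- $x+\alpha'\beta\psi(x)$ from $(\alpha,\beta)$ to $(\alpha',\beta')$ in the next layer;
- $x+\beta\psi(x)$ from $(\alpha,\beta)$ in the last layer to the sink.

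The graph is layered, so we omit time indices. Let $S_t=\sum y_{(\alpha,\beta)}$ and $Z_t=\sum\beta\psi(y_{(\alpha,\beta)})$, with sums over layer $t$. Set $S_0=y_s$ and $Z_0=\theta\psi(y_s)$. In layer $t$,
$$y_{(\alpha,\beta)}=S_{t-1}+\alpha Z_{t-1}+u_{(\alpha,\beta)} .$$
Summing shows that no $S_t$ depends on $\theta$. In an inactive layer the outputs do not depend on $\beta$, so $Z_t=0$. Likewise $Z_0=0$ if $s$ is inactive. In either case, no later output depends on $\theta$. Thus these two networks on $n=4L+2$ nodes agree at the sink in every $L$-experiment.

### B. Generic functions

Let $A_{ij}=f'_{i,j}(0)$, with zeros for missing edges, and let $T=(I-A)^{-1}$. Define
$$\lambda_i=\sum_{z\text{ sink}}T_{zi},\qquad \kappa_j=\sum_{i:\,j\to i}\lambda_i f''_{i,j}(0).$$

**Proposition 4.** Let $f$ be a network in $\mathcal F_{Z,NL}$ with $\kappa_j\ne0$ for every node $j$ that is not a sink. Then the sink outputs in $2$-experiments determine $f$ among all networks on $G$ in $\mathcal F_{Z,NL}$.

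*Proof.* See Appendix B. ∎

Each $\kappa_j$ is a polynomial in the first two Taylor coefficients of the edges, and it is positive when these are all positive. The hypothesis therefore holds outside a proper algebraic set of these coefficients.

### C. Noisy measurements

Proposition 4 might suggest that small mismatches make the lower bound irrelevant. The next result shows that they do not.

Let $L\ge1$, and delete from $G_L$ the edges from $s$ to $V_2,\dots,V_L$. The resulting graph has $n=2L+3$ nodes, and all in-degrees and out-degrees are at most two. Add to each edge function $\pm\varphi$ an arbitrary analytic function $e_{i,j}$ satisfying
$$e_{i,j}(0)=0,\qquad \sup|e_{i,j}|\le\eta,\qquad\sup|e'_{i,j}|\le\eta,\tag{6}$$
where $0<\eta\le1/400$. Call this network $f^+$, and obtain $f^-$ by negating its edge $s\to a$. The edge functions are bounded and nonzero, so both networks are in $\mathcal F_{Z,NL}$.

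**Theorem 2 (Robust lower bound).** For all perturbations satisfying (6):

1. In every $r$-experiment, the sink outputs of $f^+$ and $f^-$ differ by at most $2^{L+1}\eta^{(L-r+1)/2}$ at all times.
2. In one fixed experiment with $L+2=\lceil n/2\rceil$ active nodes and inputs bounded by $2$, these outputs lie, at a fixed time, in two known intervals at distance $0.88$.

*Proof.* See Appendix C. ∎

**Corollary 2.** Let $0<\epsilon<1$ and $\eta\le\min\{1/400,16^{-1/\epsilon}\}$. Suppose that each sink sample carries independent Gaussian noise of variance $\sigma^2$, and that we must decide between $f^+$ and $f^-$ with error probability at most $1/4$ under each. With $r=L+2$, $O(1+\sigma^2)$ samples suffice. With $r\le(1-\epsilon)L$, every procedure, even an adaptive one that knows the perturbations, needs at least $\sigma^24^{L-1}$ samples.

*Proof.* For the first claim, repeat the experiment of part 2 and average. For the second, part 1 bounds the difference of the means of each sample by $\delta=2^{1-L}$. By the chain rule, the Kullback–Leibler divergence between the laws of $N$ observations is at most $N\delta^2/(2\sigma^2)$. The error requirement forces a total variation distance of at least $1/2$. By Pinsker's inequality the divergence is then at least $1/2$, so $N\ge\sigma^2/\delta^2$. ∎

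Perturbations $\alpha_{i,j}\sin x+\beta_{i,j}(1-\cos x)$ with small coefficients satisfy (6), and almost all of them satisfy the hypothesis of Proposition 4. These networks are identifiable with two actuators, but only at an exponential cost in noisy samples.

## V. Conclusions and future work

For static acyclic networks in $\mathcal F_{Z,NL}$, we found the exact worst-case trade-off between sensors and simultaneous excitations. Measuring only the sinks can require half of the nodes to act together, and never requires more. Generic networks need only two actuators when the data are exact, but under noise the obstruction persists on a neighborhood whose size does not depend on $n$.

Proposition 1 settles $r$-identifiability for each individual DAG in the smooth class, whereas Proposition 2 is only a sufficient condition in the analytic class. A characterization for each graph in that class remains open. So does the exact trade-off for networks with cycles or with memory on the edges.

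## References

[1] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, 2019.

[2] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Necessary and sufficient topological conditions for identifiability of dynamical networks," arXiv:1807.09141.

[3] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability: The static case," arXiv:2309.06854.

[4] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636.

[5] R. Anantharaman, R. Vizuete, J. M. Hendrickx, and A. Mauroy, "Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations," arXiv:2603.03943.

[6] R. Vizuete and J. M. Hendrickx, "Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement," arXiv:2409.03559.

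[7] R. Vizuete and J. M. Hendrickx, "Path-based conditions for the identifiability of non-additive nonlinear networks with full measurements," arXiv:2510.20537.

[8] E. Mokhtarian, S. Salehkaleybar, A. Ghassami, and N. Kiyavash, "A unified experiment design approach for cyclic and acyclic causal models," arXiv:2205.10083.

[9] A. Meir and J. W. Moon, "Relations between packing and covering numbers of a tree," *Pacific J. Math.*, vol. 61, 1975.

[10] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

## Appendix

### A. Proof of Lemma 2

On the given line, $Y$ takes all values in a nondegenerate interval. The zeros of $g'$ are isolated, so the line contains a point $\xi$ with $Y(\xi)=\tilde Y(\xi)$ and $g'(Y(\xi))\ne0$. The function $g$ is injective near $Y(\xi)$. By continuity, $Y=\tilde Y$ on a neighborhood of $\xi$ in $\mathbb R^N$, and by analyticity everywhere. ∎

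### B. Proof of Proposition 4

Holding the inputs constant for $n$ steps brings (1) to its steady state, so we may omit time indices. Suppose that $\tilde f\ne f$ gives the same sink outputs in all $2$-experiments. In a topological order, let $j$ be the last node with an outgoing edge on which the networks differ. Let $D$ be the set of later nodes, and $J\subseteq D$ those that are not sinks.

The two networks induce the same subnetwork on $D$. Let $H(v)$ be the vector of its sink outputs under the constant input $v\in\mathbb R^D$, and let $S(v)$ be the sum of these outputs. Define $\Psi:\mathbb R^D\to\mathbb R^D$ by
$$\Psi(v)=\big((\partial_iS(v))_{i\in J},\,H(v)\big).$$
Set $\gamma(w)=(f_{i,j}(w))_{i\in D}$, with zeros for missing edges, and define $\tilde\gamma$ likewise. Applying $w$ at $j$ and exciting at most one node of $D$ gives
$$H(\gamma(w)+v)=H(\tilde\gamma(w)+v)$$
whenever $v$ has at most one nonzero entry. Taking values and partial derivatives at $v=0$ yields $\Psi(\gamma(w))=\Psi(\tilde\gamma(w))$.

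We show that $\Psi$ is injective near zero. No edge leaves $D$, so differentiating the steady-state equations at zero gives, for indices in $D$,
$$\partial_py_\ell=T_{\ell p},\qquad \partial_p\partial_qy_i=\sum_\ell A_{i\ell}\,\partial_p\partial_qy_\ell+\sum_\ell f''_{i,\ell}(0)T_{\ell p}T_{\ell q}.$$
Solving and summing over the sinks, we obtain
$$\partial_p\partial_qS(0)=\sum_{\ell\in J}\kappa_\ell T_{\ell p}T_{\ell q}.$$
The Hessian of $S$ on $J$ is thus $T_{JJ}^{\top}\operatorname{diag}(\kappa_\ell)T_{JJ}$. It is invertible, because $T_{JJ}$ is triangular with unit diagonal.

The input of a sink only adds to its own output. Hence the Jacobian of $\Psi$ at zero is block triangular, with this Hessian and an identity matrix on the diagonal. By the inverse function theorem, $\gamma(w)=\tilde\gamma(w)$ for small $w$, and by analyticity for all $w$. This contradicts the choice of $j$. ∎

### C. Proof of Theorem 2

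The graph is layered, so a sink sample depends on one input sample from each node, and we omit time indices. We use $0\le\varphi\le1$, $|\varphi'|\le\pi/4$ and $|\varphi''|\le\pi^2/8$.

*Part 1.* If $s$ is inactive, the outputs agree. Otherwise at least $L-r+1$ of the layers $V_1,\dots,V_L$ are inactive. Replace $f^+_{a,s}$ by $\theta f^+_{a,s}$ with $\theta\in[-1,1]$, and denote derivatives in $\theta$ by dots. For $1\le t\le L+1$, set
$$M_t=\max_{i\in V_t}|\dot y_i|,\qquad\Delta_t=|\dot y_{b_t}-\dot y_{c_t}|,\qquad K_t=\max\Big\{M_t,\frac{\Delta_t}{2\sqrt\eta}\Big\},$$
with $\Delta_{L+1}=0$. Since $|\dot y_a|\le1+\eta$, we have $M_1\le(\pi/4+\eta)(1+\eta)$ and $\Delta_1\le2\eta(1+\eta)$. Thus $K_1\le1$.

For $1\le t\le L$ and $i\in V_{t+1}$, the derivative $\dot y_i$ is within $2\eta M_t$ of
$$\varphi'(y_{b_t})\dot y_{b_t}-\varphi'(y_{c_t})\dot y_{c_t}.$$
Hence $\Delta_{t+1}\le4\eta M_t$ and $M_{t+1}\le(\pi/2+2\eta)M_t$, which give $K_{t+1}\le2K_t$.

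If $V_t$ is inactive, then $|y_{b_t}-y_{c_t}|\le4\eta$, so $|\varphi'(y_{b_t})-\varphi'(y_{c_t})|\le5\eta$. Using $\sqrt\eta\le1/20$, we get
$$M_{t+1}\le\frac\pi4\Delta_t+7\eta M_t\le\Big(\frac\pi2+7\sqrt\eta\Big)\sqrt\eta\,K_t\le2\sqrt\eta\,K_t.$$
Together with $\Delta_{t+1}\le4\eta M_t$, this gives $K_{t+1}\le2\sqrt\eta\,K_t$. Multiplying the $L$ bounds yields $|\dot y_z|\le2^L\eta^{(L-r+1)/2}$. Integration over $\theta\in[-1,1]$ proves the claim.

*Part 2.* Hold $u_s=2$, $u_a=1$ and $u_{b_t}=2$ for $1\le t\le L$ during $n$ steps, with all other inputs zero. Call $y_i-u_i$ the incoming sum of node $i$. Call a layer *low* if all its incoming sums lie in $[-0.1,0.1]$, and *high* if they lie in $[0.98,1.02]$.

Since $\varphi(2)=1$, the output $y_a$ is within $\eta$ of $2$ under $f^+$, and within $\eta$ of $0$ under $f^-$. So $V_1$ is high under $f^+$ and low under $f^-$.

If $b_t$ and $c_t$ have incoming sums $p$ and $q$, every incoming sum of $V_{t+1}$ is within $2\eta\le0.005$ of
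$$\varphi(p+2)-\varphi(q)=\tfrac12\big(\cos(\pi p/2)+\cos(\pi q/2)\big).$$
Since $\cos(\pi/20)>0.987$, a low layer is followed by a high one. Since $\sin(\pi/100)<0.032$, a high layer is followed by a low one. The sink is therefore low for one network and high for the other, as determined by the parity of $L$. These two intervals are at distance $0.88$. ∎
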